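# HOW STABLE MUST THE DATA BE? SHARP THRESHOLDS FOR LEARNED CARDINALITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query-driven cardinality estimator sees queries and their answers, but never the table. Even under arbitrary query drift, such an estimator is known to make only boundedly many errors larger than $\varepsilon$, provided that any two states of the table are within total variation distance $c\varepsilon$ for a small constant $c$. In this paper, we determine how large $c$ can be. Every distribution-based model fails once $c>1$. Nevertheless, bounded regret is possible for every $c<2$, and for no larger value. For $n$ points and ranges of VC-dimension $d$, the optimal regret at fixed $\varepsilon$ grows as $2^{\Theta(d/(2-c))}\log n$ when $c$ approaches 2. For fixed $c$, it changes form at $c=1$ and again at $c=4/3$. We also give an algorithm for the whole range $c<2$ whose time per query is linear in $n$.

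Our main tool is a partition lemma for range spaces in which each range carries its own measure.

## 1 INTRODUCTION

Query optimizers need selectivity estimates for tables that keep changing. A common approach is to fit a probability distribution to the answers of past queries (Hu et al., 2022). Anonymous (n.d.) studies this approach under drift and proposes DUSS, a multiplicative-weights learner that maintains a distribution on a support set $\mathsf S$. Its *regret*, the number of predictions that are off by more than $\varepsilon$, is $O(\varepsilon^{-3}\log|\mathsf S|)$ for arbitrary queries. The data may change forever, as long as it is *$c\varepsilon$-stable*: all of its states must be pairwise within $c\varepsilon$ in total variation. The constant $c$ is small and left unspecified.

This constant fixes the accuracy attainable on a fluctuating table, and two simple observations bracket it. If $c<1$, any one state of the table is an accurate model of all the others. If $c>2$, a single query can have two answers that no prediction covers. In between, every query has a good prediction, namely the midpoint of its possible answers. These midpoints need not come from a distribution, however, and it is not clear that they have enough structure to generalize from one query to another. We therefore ask: *How much instability can a passive learner tolerate, and are distribution-based models the ones that tolerate the most?*

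**Our contributions.**

1. We show that the threshold is $c=2$ for general learners and $c=1$ for distribution-based ones, even with signed weights. We determine the blow-up of the regret near $c=2$ up to a constant in the exponent (Theorem 2.1).
2. We determine how the regret depends on the VC-dimension and the domain size. This reveals a further threshold at $c=4/3$ (Theorem 2.2).
3. We give an algorithm, *Offsets in a Learned Metric* (OLM), which has regret $O(\varepsilon^{-2}\log n)$ and spends $O(n)$ time per query for any fixed VC-dimension and any fixed $c<2$ (Theorem 2.3).
4. We prove that every stable sequence is well predicted by a distribution plus a correction whose complexity is independent of $n$ and $\varepsilon$ (Theorem 4.3).

**Related Work.** The closest work is that of Anonymous (n.d.), whose model we use. Hu et al. (2022) and Wu et al. (2025) give statistical guarantees for models based on distributions and on signed measures. Shen et al. (2026) study online selectivity estimation with adversarial queries. They obtain total squared loss $O(\log n)$ on fixed data, and on changing data they compete with the best fixed database. The case $c<1$ of our problem follows from the standard multiplicative-weights argument (Hardt & Rothblum, 2010), and we claim no novelty for it. For $c>1$, even the best fixed database can err in a constant fraction of the rounds, so competing with it cannot give bounded regret.

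This last fact reflects the classical gap between radius and diameter in $\ell_1$. A different constant-factor gap between proper and improper learners is known in density estimation (Bousquet et al., 2019), where the improper learner still outputs a distribution. Our partition lemma is related to the packing lemma of Haussler (1995) and to the biclique-cover lemma of Hansel (1964). The extremal example for the latter, a binary tree, underlies our main lower bound. The quantity we call overlap also appears in the classical adversary bound of query complexity (Aaronson, 2006; Laplante & Magniez, 2008).

## 2 The Learning Model

Let $\Sigma=(\mathsf X,\mathsf R)$ be a range space with $|\mathsf X|=n\ge2$ and VC-dimension at most $d$, where $d\geq 1$. Infinite domains are treated in Corollary 4.6. For a distribution $D$ on $\mathsf X$, write $\mu_D(R)=\sum_{x\in R}D(x)$.

In round $t$, the learner sees a range $R_t$, predicts $\hat s_t$, and then sees $s_t=\mu_{D_t}(R_t)$. The queries are arbitrary. The data is *$\sigma$-stable*:
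$$\mathrm{TV}(D_i,D_j)=\tfrac12\|D_i-D_j\|_1\le\sigma\qquad\text{for all }i,j.$$
Given $\varepsilon\in(0,1/2)$, a *mistake* is a round with $|\hat s_t-s_t|>\varepsilon$, and the *regret* is the number of mistakes. Throughout, $c>0$ and
$$\sigma=c\varepsilon,\qquad \gamma=1-c/2,\qquad\text{so that}\quad\sigma=2(1-\gamma)\varepsilon .$$
Let $M=M(c,\varepsilon,d,n)$ be the best regret bound that holds for sequences of every length, in the worst case over $\Sigma$.

A learner is *additive* if it assigns real weights to the points before seeing $R_t$ and predicts the total weight in $R_t$. This includes DUSS and all signed-measure models.

**Our results.** All our upper bounds are deterministic. All our lower bounds hold for the expected regret of randomized learners against sequences fixed in advance.

**Theorem 2.1.** *The following hold, with absolute constants in (i) and (ii).*

*(i) If $c<2$, then $M\le\big(O(\gamma^{-2}\varepsilon^{-2})+2^{O(d/\gamma)}\big)\log n$.*

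*(ii) Let $0<\gamma\le1/6$. If $d\ge8$ and $n\ge d^22^{1/\gamma}$, then $M=\Omega\big(2^{\Omega(d/\gamma)}\log n\big)$. Even for intervals on a line, the regret is $\Omega(2^{1/\gamma}\log n)$ once $n\ge4^{1/\gamma}$.*

*(iii) If $c\ge2$, every learner has regret at least $T/2$ on some sequence of length $T$, even with two points and one range.*

*(iv) If $c>1$, every additive learner has regret $\Omega_c(T)$ on some sequence of length $T$, even for intervals on $O_c(1)$ points.*

**Theorem 2.2.** *Fix $\varepsilon$ and $c$. For all sufficiently large $d$ and all $n\ge d^2$,*
$$M=\begin{cases}\Theta(\log n)&\text{if }c<1,\\ \Theta(d\log n)+2^{\Theta(d)}&\text{if }1<c<4/3,\\ 2^{\Theta(d)}\log n&\text{if }4/3<c<2,\\ \infty&\text{if }c\ge2.\end{cases}$$
*Moreover, if $c>1$, every range space of VC-dimension exactly $d$ forces regret $2^{\Omega(d)}$.*

The lower bounds on $M$ hold for boxes, and also for halfspaces, on suitable point sets in $\mathbb R^d$. The learner behind Theorem 2.1(i) is not efficient, but the next one is.

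**Theorem 2.3.** *For $c<2$, OLM has regret $2^{O(d^2/\gamma)}\varepsilon^{-2}\log n$. It performs $2^{O(d^2/\gamma)}n$ arithmetic operations and membership tests per round.*

We do not optimize the dependence on $\varepsilon$. We also leave open the exact order of $M$ at the two values $c=1$ and $c=4/3$.

## 3 OLM: Online Selectivity Learning with Offsets

**Overview.** OLM maintains two distributions on $\mathsf X$, both initially uniform. The first, $\widehat D$, is a model of the data. The second, $\hat\nu$, defines a distance $\hat\nu(R\triangle R')$ between queries. A prediction is $\mu_{\widehat D}(R)$ plus an offset learned from nearby queries. When two nearby queries require incompatible offsets, both distributions are updated. The update of $\hat\nu$ follows the iterative reweighting of Chazelle & Welzl (1989) and Clarkson (1995).

Let $K=2^{O(d/\gamma)}$ be the number given by Theorem 4.3, and set
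$$\tau=\gamma\varepsilon/2,\qquad L=2\varepsilon K^2,\qquad r=\tau/(4L).$$

**Prediction.** The algorithm runs in *epochs*, during which $\widehat D$ and $\hat\nu$ are fixed. Each epoch starts with an empty list of ranges, called *anchors*. The query $R_t$ is assigned to an anchor within distance $r$. If there is none, $R_t$ becomes an anchor and is assigned to itself.

The *residual* of an observation $(R,s)$ is $s-\mu_{\widehat D}(R)$. Each anchor stores the observations of largest and smallest residual assigned to it so far. Its *offset* is the midpoint of these two residuals, or 0 if it is new, and its *spread* is their difference. OLM predicts $\mu_{\widehat D}(R_t)$ plus the offset of the anchor.

**Weight-update.** Suppose that, after an observation, the spread of an anchor exceeds $2\varepsilon-\tau$. Let $R$ and $R'$ be its queries of largest and smallest residual. For every point $x$, set
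$$\widehat D(x)\leftarrow\widehat D(x)\,e^{(\tau/4)(\mathbf 1_R(x)-\mathbf 1_{R'}(x))},\qquad \hat\nu(x)\leftarrow\hat\nu(x)\,e^{r\mathbf 1_{R\triangle R'}(x)}.$$
Normalize both distributions and start a new epoch.

## 4 Analysis

We use three standard facts. Here $\nu$ is any distribution on $\mathsf X$ and $\eta\in(0,1/2]$.

- **Traces** (Sauer, 1972). On a set $Y$ of at most $k$ points, where $k\ge d$, the ranges have at most $(ek/d)^d$ traces $R\cap Y$.
- **Nets** (Haussler & Welzl, 1987; Blumer et al., 1989). There is a set $Y$ of $O(d\eta^{-1}\log\eta^{-1})$ points such that ranges with the same trace on $Y$ satisfy $\nu(R\triangle R')\le\eta$. We call $Y$ an *$\eta$-net* for $\nu$. This is the net theorem for the family of symmetric differences, whose VC-dimension is $O(d)$.
- **Packing** (Haussler, 1995). A family of ranges with $\nu(R\triangle R')>\eta$ for all distinct pairs has at most $O(1/\eta)^d$ members.

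### 4.1 The Center of a Stable Sequence

Fix a $\sigma$-stable sequence of any finite length $T$. For $t\in[T]$, define
$$f_t=\frac{D_t-D_1}{2\sigma},\qquad p_t=|f_t|,\qquad y_t=\frac{s_t-\mu_{D_1}(R_t)}{\sigma}=\sum_{x\in R_t}f_t(x)-\sum_{x\notin R_t}f_t(x).$$
By stability, $\|f_u-f_v\|_1\le1$, $\|p_t\|_1\le1$ and $|y_t|\le1$. The *overlap* of rounds $u$ and $v$ is
$$\mathrm{ov}(u,v)=\sum_{x\in R_u\triangle R_v}\min\{p_u(x),p_v(x)\}.$$

**Lemma 4.1.** $|y_u-y_v|\le1+2\,\mathrm{ov}(u,v)$.

*Proof.* A point outside $R_u\triangle R_v$ contributes at most $|f_u(x)-f_v(x)|$ to the difference. A point inside contributes at most $|f_u(x)+f_v(x)|\le|f_u(x)-f_v(x)|+2\min\{p_u(x),p_v(x)\}$. ∎

We would thus like to group the queries so that overlaps within a group are small. If all the measures $p_t$ were equal, one net would do this. The difficulty is that every round has its own measure.

A *cell of length $k$* is a set $\{R\in\mathsf R:R\cap Y=Z\}$ with $|Y|\le k$. Let $\pi$ be a distribution on $[T]$ and $C$ a cell. Write $\pi(C)=\Pr_{t\sim\pi}[R_t\in C]$, and let $\pi_C$ be $\pi$ conditioned on this event. Let $\mathrm{ov}(C)$ be the expected overlap of two independent draws from $\pi_C$, or 0 if $\pi(C)=0$. The following is our main technical result; see Appendix A for the proof.

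**Lemma 4.2 (Partition lemma).** *There is an absolute constant $c_0$ with the following property. For every $\pi$ and every integer $B\ge1$, there is a partition $\mathcal P$ of $\mathsf R$ into at most $2^{c_0dB}$ cells of length $2^{c_0dB}$ such that*
$$\sum_{C\in\mathcal P}\pi(C)\,\mathrm{ov}(C)\le4/B .$$

**Theorem 4.3.** *Let $c<2$, $B=\lceil32/\gamma\rceil$ and $K=2^{c_0dB}$. There is a function $g=\sum_Cw_C\mathbf 1_C$, where the cells have length $K$ and $\sum_C|w_C|\le K$, such that $h=\mu_{D_1}+\sigma g$ satisfies*
$$|h(R_t)-s_t|\le(1-\gamma/2)\,\varepsilon\qquad\text{for all }t\in[T].$$

*Proof.* The admissible functions $g$ form a polytope. Let $\pi$ be any distribution on pairs $(u,\xi)\in[T]\times\{\pm1\}$. Apply Lemma 4.2 to its first marginal, and put $g_\pi=\sum_{C}\mathbb E[y_u\mid C]\,\mathbf 1_C$, summing over the cells of $\mathcal P$ that have positive probability. This function is admissible.

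Let $(u,\xi)$ and $(v,\xi')$ be independent draws conditioned on a cell $C$. Since $\Pr[\xi\ne\xi']\le1/2$, Lemma 4.1 gives
$$\mathbb E\big[\xi\,(y_u-g_\pi(R_u))\big]=\tfrac12\mathbb E\big[(\xi-\xi')(y_u-y_v)\big]\le\mathbb E\big[\mathbf 1_{\xi\ne\xi'}\,|y_u-y_v|\big]\le\tfrac12+2\,\mathrm{ov}(C).$$
Averaging over the cells, $\mathbb E_\pi[\xi(y_u-g_\pi(R_u))]\le1/2+8/B$.

By the minimax theorem, a single admissible $g$ satisfies this bound for every $\pi$. Hence $|y_t-g(R_t)|\le1/2+8/B$ for all $t$. Multiplying by $\sigma$ bounds the error of $h$ by $(1-\gamma)\varepsilon+16\varepsilon/B\le(1-\gamma/2)\varepsilon$. ∎

### 4.2 Regret for $c<2$

Exponential weights with rate $\eta$ starts from the uniform distribution $q_1$ on $N$ items and sets $q_{i+1}\propto q_ie^{\eta\ell_i}$. For payoffs $\ell_1,\dots,\ell_U\in[-A,A]^N$ and every distribution $q$,
$$\sum_{i}\langle q-q_i,\ell_i\rangle\le\eta^{-1}\ln N+\eta A^2U/2$$
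(Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

**Lemma 4.4.** *Let $\kappa>0$. Run two copies of exponential weights, with parameters $(N,A)$ and $(N',A')$ and rates $\kappa/(2A^2)$ and $\kappa/(2A'^2)$. Suppose that fixed distributions $q,q'$ satisfy $\langle q-q_i,\ell_i\rangle+\langle q'-q_i',\ell_i'\rangle\ge\kappa$ at every update. Then the number of updates is at most $4(A^2\ln N+A'^2\ln N')/\kappa^2$.*

*Proof.* Adding the two guarantees gives $\kappa U\le2(A^2\ln N+A'^2\ln N')/\kappa+\kappa U/2$. ∎

**Lemma 4.5.** *Let $\mathcal G$ be a finite set of functions $\mathsf R\to[-A,A]$, and let $\kappa>0$. There is a learner with regret at most $4(\ln n+A^2\ln|\mathcal G|)/\kappa^2$ on every sequence that some $h=\mu_D+g$, with $g\in\mathrm{conv}\,\mathcal G$, predicts within $\varepsilon-\kappa$ in all rounds.*

*Proof.* Keep a distribution $\widehat D$ on $\mathsf X$ and a distribution $\hat q$ on $\mathcal G$. Predict $\hat s=\mu_{\widehat D}(R)+\mathbb E_{g\sim\hat q}\,g(R)$. After a mistake, let $\xi=\operatorname{sign}(s-\hat s)$ and update with payoffs $\xi\mathbf 1_R$ and $(\xi g(R))_{g\in\mathcal G}$. The sum in Lemma 4.4 equals $\xi(h(R)-\hat s)$, which is at least $|s-\hat s|-|h(R)-s|>\kappa$. ∎

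*Proof of Theorem 2.1(i).* Let $\mathcal G$ consist of the functions $\pm\sigma K\mathbf 1_C$ for all cells $C$ of length $K$. Then $|\mathcal G|\le2(2n+1)^K$ and $A\le2\varepsilon K$. By Theorem 4.3, Lemma 4.5 applies with $\kappa=\gamma\varepsilon/2$. The regret is $O(\gamma^{-2}(\varepsilon^{-2}+K^3)\log n)$. ∎

*Proof of Theorem 2.3.* Take $g$ and $h$ from Theorem 4.3. For each cell $C$, place mass $|w_C|$ on each point that defines it. The total mass is at most $K^2$, and $\mathbf 1_C(R)=\mathbf 1_C(R')$ unless $R\triangle R'$ contains a defining point of $C$. Hence there is a distribution $\nu$ with
$$\sigma|g(R)-g(R')|\le L\,\nu(R\triangle R')\qquad\text{for all }R,R'.$$

Consider a weight-update caused by $(R,s)$ and $(R',s')$. Put $\ell=\mathbf 1_R-\mathbf 1_{R'}$ and $\ell'=L\mathbf 1_{R\triangle R'}$. Since $h$ has error at most $\varepsilon-\tau$,
$$s-s'\le2\varepsilon-2\tau+\langle D_1,\ell\rangle+\langle\nu,\ell'\rangle .$$
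The update was triggered because $s-s'>2\varepsilon-\tau+\langle\widehat D,\ell\rangle$. The two queries share an anchor, so $\langle\hat\nu,\ell'\rangle\le2rL=\tau/2$. Therefore
$$\langle D_1-\widehat D,\ell\rangle+\langle\nu-\hat\nu,\ell'\rangle>\tau/2 .$$
The updates of OLM are those of Lemma 4.4 with $A=1$, $A'=L$ and $\kappa=\tau/2$. So there are at most $1+16(1+L^2)\tau^{-2}\ln n$ epochs.

Within an epoch, the anchors are pairwise more than $r$ apart. Their number is thus at most $O(1/r)^d=2^{O(d^2/\gamma)}$, which gives the running time.

Finally, suppose that an anchor already holds an observation and has spread $w$. A mistake at this anchor raises the spread above $\varepsilon+w/2$, and so at least halves $2\varepsilon-w$. The epoch ends when this quantity drops below $\tau$. Each anchor therefore accounts for at most $1+\lceil\log_2(4/\gamma)\rceil$ mistakes. Multiplying the three bounds proves the theorem. ∎

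Following Anonymous (n.d.), call a finite set $\mathsf S$ *$\rho$-representative* if every $D_t$ agrees within $\rho$, on all ranges, with some distribution on $\mathsf S$.

**Corollary 4.6.** *Let $\mathsf X$ be arbitrary and $c<2$. Given a $(\gamma\varepsilon/8)$-representative set $\mathsf S$ with $|\mathsf S|\ge2$, some learner has regret $2^{O(d/\gamma)}\varepsilon^{-2}\log|\mathsf S|$.*

*Proof.* Choose one range for each trace on $\mathsf S$, and replace each query by the chosen range with the same trace. This changes selectivities by at most $\gamma\varepsilon/4$. Then merge points that no chosen range separates. This preserves stability and does not raise the VC-dimension.

There are $|\mathsf S|^{O(d)}$ chosen ranges, and the dual VC-dimension is less than $2^{d+1}$ (Assouad, 1983). So the new domain has $\log n\le2^{O(d)}\log|\mathsf S|$. Repeat the proof of Theorem 2.1(i) with $\kappa=\gamma\varepsilon/4$. ∎

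### 4.3 Regret for $c<4/3$

Below $4/3$, the correction needs to inspect only $O(d)$ points. The following lemma is proved in Appendix B.

**Lemma 4.7.** *For every $\delta\in(0,1)$, there is a set $Y$ of $O_\delta(d)$ points such that $R_u\cap Y=R_v\cap Y$ implies $|y_u-y_v|\le3/2+\delta$.*

*Proof of the upper bounds in Theorem 2.2.* For $c<1$, use Lemma 4.5 with $\mathcal G=\{0\}$, $D=D_1$ and $\kappa=(1-c)\varepsilon$. For $4/3<c<2$, use Theorem 2.1(i).

For $1<c<4/3$, choose $\delta$ with $c(3/4+\delta)<1$. Let $\mathcal G$ consist of all functions $\sigma g$, where $g$ takes values in $\delta\mathbb Z\cap[-2,2]$ and depends only on the trace on a set of the size allowed by Lemma 4.7. Then $\ln|\mathcal G|=O_\delta(d\log n)+2^{O_\delta(d)}$.

For each trace on $Y$, round the midpoint of the corresponding values $y_t$ to $\delta\mathbb Z$. This gives a member of $\mathcal G$ for which $\mu_{D_1}+\sigma g$ has error at most $(3/4+\delta)\sigma$. Apply Lemma 4.5 with $A=2\sigma$ and $\kappa=\varepsilon-(3/4+\delta)\sigma$. ∎

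## 5 Lower Bounds

Call a round *hard* if, given the past observations and the current query, its answer is uniform over two values more than $2\varepsilon$ apart. Every learner errs in a hard round with probability at least $1/2$. It therefore suffices to construct random stable sequences with many hard rounds.

Theorem 2.1(ii) and the lower bounds of Theorem 2.2 for $c<2$ are proved in Appendix C. The two impossibility statements are short.

*Proof of Theorem 2.1(iii).* Take two points and a range containing one of them. Stability then means that the answers differ pairwise by at most $\sigma$. Let $I_0\subseteq[\varepsilon,1-\varepsilon]$ be a closed interval with length in $(0,\varepsilon]$. Let $I_t$ be the left or the right third of $I_{t-1}$, chosen by a fair coin. Set $s_t=\max I_t-\varepsilon$ in the first case and $s_t=\min I_t+\varepsilon$ in the second.

The two candidates differ by $2\varepsilon+|I_{t-1}|/3$, so every round is hard. All answers are within $\varepsilon$ of any point of $I_T$, so the sequence is $2\varepsilon$-stable. ∎

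*Proof of Theorem 2.1(iv).* We may assume $c<2$, so that $\sigma<1$. Take the points $0,1,\dots,m$, with $m>(c+1)/(c-1)$. The distributions $D^{(i)}=(1-\sigma)\delta_0+\sigma\delta_i$, for $i\in[m]$, are pairwise within $\sigma$.

In each round, choose uniformly among $m+1$ options: query $\{i\}$ on $D^{(i)}$ for some $i$, or query $[1,m]$ on $D^{(1)}$. Every answer is $\sigma$. Weights that are accurate on all $m$ singletons assign at least $m(\sigma-\varepsilon)>\sigma+\varepsilon$ to $[1,m]$. So each round is a mistake with probability at least $1/(m+1)$. ∎

**The role of total variation.** The learner only observes selectivities of ranges, so one might hope to assume only that each of these varies by at most $\sigma$. Our upper bounds would then be false.

Let $\varepsilon<\sigma\le1/2$. Take points $x_j,x_j'$ for $0\le j\le m$, and ranges $R_i=\{x_i\}\cup\{x_j':j\ne i\}$ for $i\in[m]$. The VC-dimension is at most 1. In round $t\le m$, query $R_t$. By a fair coin, let $D_t$ put mass $\sigma$ either on each of $x_t$ and $x_0'$, or on $x_t'$ alone, with the remaining mass on $x_0$. The selectivity of $R_i$ is $\sigma$ in every round except round $i$, where it is $2\sigma$ or $0$. Thus all $m=\Omega(n)$ rounds are hard.

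## References

S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.

Anonymous. Learned cardinality estimation under query and data distribution drift. Manuscript under review, n.d.

P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

G. Hansel. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris*, 1964.

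M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.

D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

X. Hu, Y. Liu, H. Xiu, P. K. Agarwal, D. Panigrahi, S. Roy, and J. Yang. Selectivity functions of range queries are learnable. *SIGMOD*, 2022.

M. I. Kadec and A. Pełczyński. Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Math.*, 1962.

S. Laplante and F. Magniez. Lower bounds for randomized and quantum query complexity using Kolmogorov arguments. *SIAM J. Comput.*, 2008.

N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 1972.

F. Shen, D. Panigrahi, and S. Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895, 2026.

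P. Wu, H. Xu, R. Marcus, and Z. Ives. A practical theory of generalization in selectivity learning. *PVLDB*, 2025.

## A PROOF OF LEMMA 4.2

We refine cells recursively, and pay for each refinement with the decrease of a concave potential.

**The potential.** Give $\Omega=\mathsf X\times(0,1]$ the product of counting measure and Lebesgue measure. For a cell $C$ with $\pi(C)>0$ and for $z=(x,\theta)\in\Omega$, let
$$a_C(z)=\Pr_{t\sim\pi_C}[p_t(x)\ge\theta,\ x\in R_t],\qquad b_C(z)=\Pr_{t\sim\pi_C}[p_t(x)\ge\theta,\ x\notin R_t].$$
Put $\phi_C=\sqrt{a_Cb_C}\le1/2$ and $\Phi(C)=\int_\Omega\phi_C$. Then
$$\mathrm{ov}(C)=2\int_\Omega\phi_C^2,\qquad\Phi(C)\le\tfrac12\int_\Omega(a_C+b_C)=\tfrac12\,\mathbb E_{\pi_C}\|p_t\|_1\le\tfrac12 .$$
If $\pi(C)=0$, set $\phi_C=0$.

**One refinement.** We claim that for every cell $C$ there are an integer $j=j_C\ge1$ and a set $Y$ of at most $2^{c_0dj}$ points with the following property. The traces on $Y$ split $C$ into at most $2^{c_0dj}$ *children* $C'$, and
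$$\pi(C)\Phi(C)-\sum_{C'}\pi(C')\Phi(C')\ \ge\ \frac j8\,\pi(C)\,\mathrm{ov}(C).\tag{1}$$

If $\mathrm{ov}(C)=0$, take $j=1$ and $Y=\emptyset$. Otherwise, for $i\ge1$ let
$$\Omega_i=\{z:2^{-i-1}<\phi_C(z)\le2^{-i}\},\qquad\Phi_i=\int_{\Omega_i}\phi_C .$$
Only finitely many of these sets are nonempty. Choose $j$ to maximize $\Phi_j/j$. Since $\sum_ii2^{-i}=2$,
$$\mathrm{ov}(C)\le2\sum_i2^{-i}\Phi_i\le4\Phi_j/j.\tag{2}$$

Let $\nu$ be the distribution of $x$ when $(x,\theta)$ is uniform in $\Omega_j$. Let $Y$ be a $2^{-2j-3}$-net for $\nu$. It has $O(dj4^j)$ points and at most $O(j4^j)^d$ traces. Both numbers are at most $2^{c_0dj}$ for a suitable absolute integer $c_0\ge1$.

Fix a child $C'$ of positive probability, and draw $u,v\sim\pi_{C'}$ independently. For each $z=(x,\theta)$,
$$2\phi_{C'}(z)^2\le\Pr[x\in R_u\triangle R_v].$$
By the choice of $Y$, the right side has average at most $2^{-2j-3}$ over $\Omega_j$. By Cauchy–Schwarz, $\phi_{C'}$ has average at most $2^{-j-2}$ there. This is less than half the average of $\phi_C$, so $\int_{\Omega_j}\phi_{C'}\le\Phi_j/2$.

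Outside $\Omega_j$, concavity of $(a,b)\mapsto\sqrt{ab}$ gives $\sum_{C'}\pi(C')\phi_{C'}\le\pi(C)\phi_C$ pointwise. The left side of (1) is therefore at least $\pi(C)\Phi_j/2$, and (2) proves the claim.

**Choosing a level.** Build a tree whose root is $\mathsf R$, at level 0. Refine every node $C$ with $\mathrm{lev}(C)<B$, and give its children level $\mathrm{lev}(C)+j_C$. Summing (1) over the internal nodes gives
$$\sum_Cj_C\,\pi(C)\,\mathrm{ov}(C)\le8\,\Phi(\mathsf R)\le4 .$$

For $b\in\{0,\dots,B-1\}$, let $\mathcal P_b$ be the set of internal nodes with $\mathrm{lev}(C)\le b<\mathrm{lev}(C)+j_C$. Every root-to-leaf path meets $\mathcal P_b$ exactly once, so $\mathcal P_b$ is a partition of $\mathsf R$. A node $C$ belongs to at most $j_C$ of these partitions. Hence some $b$ satisfies $\sum_{C\in\mathcal P_b}\pi(C)\,\mathrm{ov}(C)\le4/B$.

To count the cells, give each node the weight $2^{-c_0d\,\mathrm{lev}(C)}$. The children of a node weigh no more in total than the node itself. So the weights in $\mathcal P_b$ sum to at most 1, and $|\mathcal P_b|\le2^{c_0dB}$.

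Finally, let $j_1,\dots,j_k$ be the values of $j$ at the proper ancestors of a cell in $\mathcal P_b$. The cell is defined by at most $\sum_i2^{c_0dj_i}\le\prod_i2^{c_0dj_i}\le2^{c_0dB}$ points. ∎

## B PROOF OF LEMMA 4.7

We extract disjoint pieces from the measures $p_t$, in the spirit of Kadec & Pełczyński (1962). Set $m=\lceil8/\delta\rceil$ and $\eta=\delta/(4m+4)$.

Call a pair $(u,v)$ *bad* if $|y_u-y_v|>3/2+\delta$. By Lemma 4.1, a bad pair has $p_u(R_u\triangle R_v)>1/4$. Greedily choose bad pairs $(u_1,v_1),(u_2,v_2),\dots$ such that the sets $E_j=R_{u_j}\triangle R_{v_j}$ satisfy $p_{u_i}(E_j)\le\eta$ for all $i<j$.

We claim that at most $m$ pairs can be chosen. Suppose that there is an $(m+1)$-st pair $(u,v)$, and let $E=E_{m+1}$. For $i\le m$, put
$$F_i=E_i\setminus\bigcup_{i<j\le m+1}E_j .$$
These sets are disjoint from each other and from $E$, and $p_{u_i}(F_i)\ge1/4-m\eta$. By disjointness, some $i$ has $p_u(F_i)+p_v(F_i)\le2/m$. Write $w=u_i$ and $F=F_i$, and let
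$$Q=p_u(E)+p_v(E)+\sum_{x\notin E\cup F}|f_u(x)-f_v(x)|.$$
The ranges $R_u$ and $R_v$ agree outside $E$, so $|y_u-y_v|\le Q+2/m$.

Now sum $|f_u-f_w|+|f_v-f_w|$ over $\mathsf X$. By stability, the total is at most 2. The set $E$ contributes at least $p_u(E)+p_v(E)-2\eta$. The set $F$ contributes at least $2(1/4-m\eta)-2/m$. Every other point contributes at least $|f_u(x)-f_v(x)|$. Hence $Q\le3/2+2(m+1)\eta+2/m$, and
$$|y_u-y_v|\le3/2+2(m+1)\eta+4/m\le3/2+\delta .$$
This contradicts the choice of $(u,v)$ and proves the claim.

When the process stops, every bad pair $(u,v)$ has $p_{u_i}(R_u\triangle R_v)>\eta$ for some chosen $i$. Let $Y$ be the union of $\eta$-nets for the at most $m$ distributions $p_{u_i}/\|p_{u_i}\|_1$. Since $\|p_{u_i}\|_1\le1$, the two ranges of any bad pair have different traces on $Y$. Moreover, $|Y|=O(md\eta^{-1}\log\eta^{-1})=O_\delta(d)$. ∎

## C LOWER-BOUND CONSTRUCTIONS

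For $c<1$, binary search for a fixed random point mass gives $\lfloor\log_2n\rfloor$ hard rounds, as in Shen et al. (2026, Proposition 2.3). From now on, let $1<c<2$, so that $0<\gamma<1/2$.

**The range space.** Let $V$ be an ordered set of size $N$. The domain consists of the points $(j,a,b)\in[m]\times V\times\{0,1\}$ and one extra point $o$. The points with a given $(j,b)$ form a *line*. A range is a union of one interval, possibly empty, from each line, and never contains $o$. There are $2mN+1$ points, and the VC-dimension is at most $4m$.

To realize these ranges as boxes in $\mathbb R^{4m}$, give each line its own coordinate plane and put its $i$-th point at $(i,N+1-i)$. Put $o$ at $(-1,\dots,-1)$, and use boxes with lower corner 0. For halfspaces, put each line on a quarter circle about the origin in its plane, put $o$ at the origin, and use the sets $\{x:\langle w,x\rangle\ge1\}$.

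Unless stated otherwise, $m=\lfloor d/4\rfloor$ and $N$ is the largest power of two with $2mN+1\le n$. Since $n\ge d^2$, we have $N\ge\sqrt n/2$.

**From labels to data.** A *test* is a pair $(j,a)$. A range *reads* the bit $b$ at this test if it contains $(j,a,b)$ but not $(j,a,1-b)$.

In each construction, round $t$ has a query, a distribution $q_t$ on tests at which the query reads a bit, and a *label* $\xi_t\in\{0,1\}$. The labels are independent fair bits, and each query depends only on earlier labels. Two rounds *match* at a test if the bit read, XORed with the label, is the same for both. Their *shared mass* is the sum of $\min\{q_t,q_{t'}\}$ over the tests where they match.

**Lemma C.1.** *Let $\omega>\gamma$. Suppose that any two rounds have shared mass at least $\omega$, for every outcome of the labels. Then there is a $\sigma$-stable choice of data for which all rounds are hard.*

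*Proof.* Choose $\lambda\in(2\varepsilon,1]$ with $\lambda(1-\omega)\le2\varepsilon(1-\gamma)=\sigma$. Let $D_t$ put mass $1-\lambda$ on $o$. For each test $(j,a)$, put mass $\lambda q_t(j,a)$ on one of its two points: the one inside $R_t$ if $\xi_t=1$, and the one outside otherwise.

Then $s_t=\lambda\xi_t$, so every round is hard. Two rounds use the same point at every test where they match. Hence $\mathrm{TV}(D_t,D_{t'})\le\lambda(1-\omega)\le\sigma$. ∎

Call a list of words in $\{0,1\}^m$ *$\beta$-balanced* if any two of them agree in at least $\beta m$ positions and differ in at least $\beta m$ positions. Two rounds that read such words on the same $m$ tests match on at least $\beta m$ of these tests, whatever their labels.

By Hoeffding's inequality, two words whose XOR is uniformly random violate the condition with probability at most $2e^{-2(1/2-\beta)^2m}$. So for fixed $\beta<1/2$ and large $m$, there is a $\beta$-balanced code $\mathcal C$ of size $2^{\Omega(m)}$. For $\beta=1/4$ this holds for all $m\ge2$, since two words at distance $\lfloor m/2\rfloor$ are balanced.

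**Construction 1: $2^{\Omega(d)}$ rounds for $c>1$.** Fix $\beta\in(\gamma,1/2)$ and take $N=1$. Use one round for each word of $\mathcal C$, with a query that reads this word and with $q_t$ uniform on the $m$ tests. The shared mass is at least $\beta$. Only $2m+1$ points are involved, so the construction embeds in any shattered set of size $d$.

**Construction 2: $\Omega(d\log n)$ rounds for $c>1$.** Fix $\beta\in(\gamma,1/2)$. Choose independent random words $\alpha_\zeta$ for $\zeta\in\{0,1\}^k$, and $\alpha_i'$ for $i\in[k]$. Any two of the $k2^k$ words $\alpha_\zeta\oplus\alpha_i'$ have a uniformly random XOR. For some $k=\Omega(m)$, we can therefore fix a choice that makes this list $\beta$-balanced.

Let $V=\{0,1\}^h$ in lexicographic order, where $h=\log_2N$. Draw $\zeta_1,\dots,\zeta_h\in\{0,1\}^k$ uniformly, and let $a_j$ be the string $\alpha_{\zeta_1}(j)\cdots\alpha_{\zeta_h}(j)$. Every $q_t$ is uniform on the $m$ tests $(j,a_j)$.

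The rounds are the pairs $(l,i)\in[h]\times[k]$ in lexicographic order, and round $(l,i)$ has label $\zeta_l(i)$. On line $(j,b)$, its query selects the strings that agree with $a_j$ in the first $l-1$ digits and whose $l$-th digit is $b\oplus\alpha_i'(j)$. This is an interval, and it depends only on earlier labels.

The query reads the word $\alpha_{\zeta_l}\oplus\alpha_i'$. Two rounds with the same pair $(\zeta_l,i)$ have the same word and the same label, so their shared mass is 1. Any other two rounds have shared mass at least $\beta$. This gives $kh=\Omega(d\log n)$ hard rounds.

**Construction 3: a tree of binary searches.** Let $\mathcal C$ be $\beta$-balanced and let $k\ge1$. Write $N=2^{k+h+1}$, and let $V$ be the set of multiples of $1/N$ in $[0,1)$. For a binary string $s$, let $\mathrm{mid}(s)$ be the number with binary expansion $0.s1$. Thresholds $v_1,\dots,v_m$ define the range that reads 1 at $(j,a)$ if $a\le v_j$, and reads 0 otherwise.

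A *leaf* is a sequence $u=(w_1,\dots,w_k)\in\mathcal C^k$. Write $u_j$ for the string $w_1(j)\cdots w_k(j)$. Each leaf has $h$ consecutive rounds, with labels $\xi^u_1,\dots,\xi^u_h$. Its $i$-th query has thresholds
$$v_j=\mathrm{mid}(u_j\,\xi^u_1\cdots\xi^u_{i-1}).$$
Let $\omega=\beta/(k+\beta)$. All rounds of the leaf use the same distribution on tests:

- For each $l\in[k]$, mass $(1-\omega)/k$ is spread evenly over the $m$ tests $\big(j,\mathrm{mid}(w_1(j)\cdots w_{l-1}(j))\big)$. On these tests, every query of the leaf reads the word $w_l$.
- Mass $\omega$ is spread evenly over the $m$ *final* tests $\big(j,\mathrm{mid}(u_j\,\xi^u_1\cdots\xi^u_h)\big)$. At each of them, the $i$-th query reads $1-\xi^u_i$.

Two rounds of the same leaf match on all its final tests. Two rounds of different leaves use the same $m$ tests at the first index $l$ where the leaves differ, and they read distinct codewords there. Their shared mass is thus at least $\beta(1-\omega)/k=\omega$. By Lemma C.1, we obtain $|\mathcal C|^kh$ hard rounds whenever
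$$\frac{\beta}{k+\beta}>\gamma.\tag{3}$$

*Proof of the lower bounds in Theorem 2.2.* Constructions 1 and 2 give the case $1<c<4/3$ and the last assertion of the theorem. If $4/3<c<2$, then $\gamma<1/3$, so (3) holds for $k=1$ and some $\beta<1/2$. Construction 3 then has $2^{\Omega(d)}(\log_2N-2)$ hard rounds. The case $c\ge2$ is Theorem 2.1(iii). ∎

*Proof of Theorem 2.1(ii).* Take $\beta=1/4$ and $k=\lfloor1/(6\gamma)\rfloor\ge1$. Then $4k+1<1/\gamma$, which is (3). The assumption on $n$ gives $\log_2n\ge12$ and $k\le\frac16\log_2n$. Hence
$$h\ge\tfrac12\log_2n-k-2\ge\tfrac16\log_2n .$$
Since $|\mathcal C|^k=2^{\Omega(d/\gamma)}$, the first claim follows.

For intervals, use the queries of Construction 3 with $m=1$, $\mathcal C=\{0,1\}$ and $k=\lceil1/\gamma\rceil-3$. Each query is a suffix of line $(1,0)$ together with a prefix of line $(1,1)$. It is therefore a single interval when the two lines are laid end to end.

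Let $q_t$ be uniform on the $k+1$ tests of its leaf together with the test $a=0$, at which every query reads 1. Rounds with equal labels match at this extra test. Rounds with different labels match at the test where their leaves first differ, or at the final test if they belong to the same leaf. The shared mass is thus at least $1/(k+2)>\gamma$.

Lemma C.1 gives $2^kh$ hard rounds. Here $2^k\ge2^{1/\gamma-3}$, and $N\ge n/8$ gives $h\ge\log_2n-k-4\ge\frac13\log_2n$ when $n\ge4^{1/\gamma}$. ∎
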